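# LIMITS OF MERIT FUNCTIONS FOR MIXED COMPLEMENTARITY PROBLEMS WITH ONE NONMONOTONE ROW

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a merit function for the mixed complementarity problem can avoid spurious local minimizers once monotonicity is given up. For $n\ge7$ we construct uniquely solvable problems on the unit cube whose Jacobian differs from a positive definite matrix in at most one row; this row depends on the point. Consider any merit function with compact level sets that is computed from $q$ evaluations at continuously varying points. On all but a fraction $18q/2^{\lfloor(n-3)/4\rfloor}$ of our problems, it has a local minimizer that yields no approximate solution. A similar bound holds for methods that guarantee a decrease from every admissible state, including tunneling and filled function methods of this kind. Problems with one such row are also PPAD-hard. It follows that, among open conditions on the Jacobian which are closed under a few elementary operations, the P-matrix property is the weakest one under which merit functions of the above type can avoid spurious minimizers at subexponential cost.

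**Key words:** Mixed complementarity problems, merit functions, tunneling method, filled function method, P-matrices, lower complexity bounds.

## 1 Introduction

Let $[l,u]\subseteq\mathbb R^n$ be a box with $l_i<u_i$, where infinite bounds are allowed, and let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The *mixed complementarity problem* (MCP) asks for a point $x^*\in[l,u]$ with

$$F(x^*)^T(x-x^*)\ge0\quad\text{for all }x\in[l,u].$$

Its solutions are the zeros of the natural residual $r(x):=x-[x-F(x)]_+$, where $[\cdot]_+$ is the projection onto the box. The nonlinear complementarity problem and systems of equations correspond to the boxes $\mathbb R^n_+$ and $\mathbb R^n$.

Most solvers minimize a merit function. The Fischer-Burmeister merit function [9, 3] has only solutions as stationary points if the box is bounded and all Jacobians of $F$ are $P_0$-matrices. Kanzow [13] expected that no merit function could avoid nonglobal minimizers without an assumption of monotonicity type. He therefore left the merit function alone and used tunneling [14] and filled functions [10] to escape from such minimizers. His Algorithm 3.7 generates a minimizing sequence whenever an improved point can be found at each stall, but neither technique is shown to deliver one.

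This raises two questions. Could a better merit function exist after all, perhaps one that uses extra variables, higher derivatives, or values of $F$ at many points? And if not, could an escape procedure guarantee progress? We show that both tasks have exponential cost, already for the following class.

Call $F$ *monotone up to one row* if, for every $x$, the matrix $F'(x)$ differs from a positive definite matrix in at most one row. The row may depend on $x$. The symmetric part of $F'(x)$ then has at most one negative eigenvalue.

For $n\ge7$ we construct a finite family of such problems on $[0,1]^n$. Each has a unique solution, $\|F'\|=O(n)$, and $F'$ has Lipschitz constant $O(n^2)$. With $N:=2^{\lfloor(n-3)/4\rfloor}$, our results are as follows.

1. Let a merit function have compact level sets and be computed from $q$ evaluations of $F$, at points that depend continuously on its argument. Then it has a spurious local minimizer on all but a fraction $18q/N$ of the family (Theorem 4.3). This is optimal for the family up to the factor 18. Neither hypothesis can be dropped (Example 2.3).

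2. Let a method use $q$ evaluations to check a state and measure its progress, and $q$ more for a possibly random step. The probability of progress that it can guarantee from all admissible states is at most $70q^2/N$ on average over the family (Theorem 5.2). No continuity or compactness is assumed here.

3. Solving problems that are monotone up to one row to accuracy $1/100$ is PPAD-hard (Theorem 3.4).

4. Consider an open condition on the Jacobian with the closure properties of Section 6. Either it implies the P-matrix property, and the Fischer-Burmeister function works on bounded boxes, or all the negative results apply to it (Theorem 6.2).

We next describe earlier work. Hirsch, Papadimitriou and Vavasis [12] proved that fixed points of general Lipschitz maps require exponentially many evaluations; see Chen and Teng [6] for randomized algorithms. Such bounds do not answer our questions, because descent on a merit function without spurious minimizers may take exponentially many steps.

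The relevant discrete result is that the path-following class PPAD [16] is not contained in the local search class PLS in the black-box model. This is due to Morioka [15] and Buresh-Oppenheim and Morioka [5]; see also [11]. Pudlák and Thapen [17] prove related bounds in proof complexity that tolerate errors. For unrestricted $F$, a deterministic worst-case version of our second result can be assembled from [5, 15] and the embeddings in [12, 18]. Recently, Biggar, Papadimitriou and Piliouras [2] showed that a tractable Nash-convergent game dynamic cannot have a tractable Lyapunov function unless PPAD = CLS.

From this literature we take three ideas: the tube around a hidden path [12], the routing of a graph through a lattice [18], and the choice of a lowest state that has not seen a solution [5, 15]. To our knowledge, the earlier results neither confine the failure of monotonicity to one direction nor locate the boundary in terms of the Jacobian. Our construction does both. A symmetry argument then produces actual local minimizers on almost every instance.

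The paper is organized as follows. Section 2 defines the merit functions under consideration, and Section 3 constructs the test problems. Sections 4 and 5 treat merit functions and descent methods. Section 6 classifies conditions on the Jacobian, and Section 7 contains final remarks.

We write $\|\cdot\|$ for the Euclidean norm and its matrix norm, and $e_i$ for the unit vectors. A matrix $A$, not necessarily symmetric, is positive definite if $y^TAy>0$ for all $y\ne0$. It is a P-matrix ($P_0$-matrix) if all its principal minors are positive (nonnegative). Throughout, $\delta:=1/100$, and $x$ is an *approximate solution* if $\|r(x)\|\le\delta$.

## 2 Merit Functions

An *evaluation* of $F$ at $x$ returns the germ of $F$ at $x$. In particular, it returns $F(x)$ and all derivatives that exist there. A procedure with $q$ evaluations chooses $q$ points in turn, each as an arbitrary function of its input and the previous answers. Its other computations are free.

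**Definition 2.1** A *merit function with $q$ evaluations* for a class of problems consists of a nonempty metric space $Z$ and a deterministic procedure. On input $z\in Z$, the procedure evaluates $F$ at points $x_F^1(z),\dots,x_F^q(z)$ and returns a real number $\Psi_F(z)$. The merit function is *regular* if, for every $F$ in the class,

(R.1) all level sets $\{z\in Z\mid\Psi_F(z)\le c\}$ are compact;

(R.2) the maps $z\mapsto x_F^j(z)$ are continuous.

A *trap* is a local minimizer $z$ of $\Psi_F$ for which none of the points $x_F^j(z)$ is an approximate solution.

The space $Z$ may contain any number of auxiliary variables. We do not require $\Psi_F$ to depend continuously on $F$ or to vanish at solutions.

The standard example has $Z=\mathbb R^n$, $q=1$ and $x^1_F(z)=z$. Let $\phi(a,b):=\sqrt{a^2+b^2}-a-b$. For a bounded box, the Fischer-Burmeister merit function is

$$\Psi^{FB}(x):=\tfrac12\|\Phi(x)\|^2,\qquad \Phi_i(x):=\phi\big(x_i-l_i,\ \phi(u_i-x_i,-F_i(x))\big).$$

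The next result is known, see [3, 7]. We include the short proof.

**Proposition 2.2** *Let the box be bounded. Then $\Psi^{FB}$ is regular. If $x$ is a stationary point and $F'(x)$ is a $P_0$-matrix, then $x$ solves the MCP.*

**Proof.** The inequality $|\phi(a,b)|\ge(2-\sqrt2)|\min\{a,b\}|$ from [19], together with $\phi(a,b)\ge-a$, gives

$$|\Phi_i(x)|\ge(2-\sqrt2)\operatorname{dist}(x_i,[l_i,u_i]).$$

Hence (R.1) holds, and (R.2) is trivial.

Both partial derivatives of $\phi$ are negative wherever $\phi\ne0$. Let $\Phi_i(x)\ne0$. If the inner value of $\phi$ is zero, then $x_i<l_i$ and $F_i(x)=0$, so the inner partial derivatives are $0$ and $-1$. Otherwise both are negative. In either case,

$$\nabla\Phi_i(x)=a_ie_i+b_i\nabla F_i(x)\quad\text{with }a_i,b_i<0.$$

Put $y_i:=b_i\Phi_i(x)$ for these indices and $y_i:=0$ for the others. Stationarity gives $y_i(F'(x)^Ty)_i=-a_ib_i\Phi_i(x)^2<0$ whenever $y_i\ne0$. But for a $P_0$-matrix $A$ and $y\ne0$, there is an index with $y_i\ne0$ and $y_i(Ay)_i\ge0$, see [8]. Thus $y=0$ and $\Phi(x)=0$. □

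Without (R.1) or (R.2), traps can be removed by artificial means.

**Example 2.3** Let the box be bounded and $F$ arbitrary.

(a) The function $e^t\Psi^{FB}(x)$ on $\mathbb R^{n+1}$ is stationary only where $\Psi^{FB}(x)=0$. It has no traps, but it violates (R.1). Ahmadi and Hall [1] also use an extra variable to exclude spurious critical points.

(b) On the compact set $Z:=\{(tx,t)\mid x\in[l,u],\ 0\le t\le1\}$, define $\Psi_F(tx,t):=t(\|r(x)\|-\delta)$. This function is continuous. If $t>0$ and $\|r(x)\|>\delta$, it decreases toward the origin. At the origin it decreases toward $(x^*,1)$, where $x^*$ is a solution. So there are no traps, but (R.2) fails at the origin.

Section 5 will show that such devices do not lead to cheap guaranteed descent.

## 3 Test Problems

From now on, fix integers $n\ge7$ and $M\ge1$, and put

$$m:=\lfloor(n-3)/4\rfloor,\qquad V:=\{0,\dots,M\}^m,\qquad N:=|V|=(M+1)^m.$$

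The box may be any box containing $[0,M]^n$. The statements of the introduction are the case $M=1$.

Let $G$ be a directed graph on $V$ without loops. We assume that at most one arc enters and at most one arc leaves each vertex, and that no arc enters $0$. A *terminal* is a vertex $v\ne0$ with exactly one incident arc, or the vertex $0$ if it has none.

We first draw $G$ in the integer lattice, in two steps. In the first step, replace each arc $(v,w)$ by the following path in $V\times V\times\{0,1\}\subset\mathbb Z^{2m+1}$:

$$(v,v,0)\to\dots\to(v,w,0)\to(v,w,1)\to\dots\to(w,w,1)\to(w,w,0).$$

Along the dots, the coordinates are adjusted in their natural order by monotone unit steps. We call $v$ the *owner* of all points $(v,y,0)$ and $(y,v,1)$.

A point $(v,y,0)$ with $y\ne v$ can lie only on the path of the arc leaving $v$. A point $(y,v,1)$ can lie only on the path of the arc entering $v$. These two paths join at $(v,v,0)$. We therefore obtain vertex-disjoint paths and cycles, and the edges at a point are determined by the arcs at its owner.

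In the second step, replace each of these edges $p\to p'$ by

$$(1,p,p)\to(1,p',p)\to(1,p',p')$$

in $\mathbb Z^{4m+3}$, and add the edge $0\to e_1$. A point $(1,p',p)$ inherits the owner of $p$. All other lattice points have no owner. We append zero coordinates to reach dimension $n$ and call the result $\Gamma$. It has the following properties.

(G.1) $\Gamma\subset[0,M]^n$ consists of vertex-disjoint directed paths and cycles of unit lattice edges, and consecutive edges are orthogonal.

(G.2) One path starts with the edge $[0,e_1]$. All other edges lie in the hyperplane $x_1=1$.

(G.3) The edges at a lattice point are determined by the arcs of $G$ at its owner. They are independent of $G$ if there is no owner.

(G.4) Apart from the origin, the end points of the paths are the points $(1,p,p)$ with $p=(v,v,0)$ and $v$ a terminal.

We parametrize each component by arc length as $\gamma:\mathbb R\to\mathbb R^n$, with the vertices at integer times. For a cycle, $\gamma$ is periodic. For a path, it is constant before the first vertex and after the last one.

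Let $U:=\{x\mid\operatorname{dist}(x,\Gamma)<3\delta\}$. Disjoint lattice edges have distance at least one. So if $x$ is closer than $3\delta$ to two edges of $\Gamma$, these edges share a vertex $p$, and their orthogonality gives

$$\|x-p\|<3\sqrt2\,\delta<1/10.\tag{1}$$

In particular, there are at most two such edges.

We need three kinds of auxiliary functions. All are chosen twice continuously differentiable and piecewise polynomial with rational data.

First, fix $\Theta:\mathbb R\to\mathbb R$ with

$$\Theta(t+1)=\Theta(t)+1,\qquad\Theta=0\text{ on }[-\tfrac1{10},\tfrac1{10}],\qquad0\le\Theta'\le\tfrac43.$$

This is possible because $\frac8{10}\cdot\frac43>1$. The curve $\sigma:=\gamma\circ\Theta$ is twice continuously differentiable. It is constant near each integer and runs from $\gamma(k)$ to $\gamma(k+1)$ on $[k,k+1]$. If $x$ is closer than $3\delta$ to the edge $[\gamma(k),\gamma(k+1)]$, put

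$$t(x):=(x-\gamma(k))^T(\gamma(k+1)-\gamma(k)),\qquad\tau(x):=k+\Theta(t(x))\in[k,k+1].\tag{2}$$

By (1), $\tau(x)$ does not depend on the choice of the edge. On a cycle it is understood modulo the length.

Second, fix $\beta:\mathbb R\to[0,1]$ with $\beta=1$ on $(-\infty,\delta^2]$ and $\beta=0$ on $[4\delta^2,\infty)$. Summing over the edges $E$ of $\Gamma$, let

$$\rho(x):=\sum_E\beta\big(\operatorname{dist}(x,E)^2\big).$$

The gradient of the squared distance to a convex set is 2-Lipschitz. Hence $\nabla\rho$ is bounded and Lipschitz, with absolute constants. Moreover,

$$\rho(x)\ge1\ \text{ if }\operatorname{dist}(x,\Gamma)\le\delta,\qquad\rho(x)=0\ \text{ if }\operatorname{dist}(x,\Gamma)\ge2\delta.\tag{3}$$

Third, for $j=0,\dots,n$ consider the disjoint intervals

$$J_j:=\Big[\frac{2(n-j)+1}{2n+3},\ \frac{2(n-j)+2}{2n+3}\Big]\subset(0,1).$$

They are ordered from right to left. Let $\chi_j$ be $0$ to the left of $J_j$, be $1$ to its right, and be a rescaled copy of $\Theta|_{[0,1]}$ on $J_j$.

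The test problem is $F_G(x):=x-s(x)$, where $s:=0$ outside $U$ and

$$s_i(x):=\chi_i(\rho(x))\ \sigma_i\big(\tau(x)-1+2\chi_0(\rho(x))\big),\qquad x\in U,\quad i=1,\dots,n.\tag{4}$$

Near $\Gamma$, the point $s(x)$ lies one edge ahead of $x$. As $x$ moves away from $\Gamma$, this point first slides along $\Gamma$ until it lies one edge behind. Its coordinates are then set to zero one at a time, beginning with the first.

Since $s(x)\in[0,M]^n$, the natural residual is $r=F_G$.

**Lemma 3.1** *The map $F_G$ is continuously differentiable, $\|F_G'\|=O(nM)$, and $F_G'$ has Lipschitz constant $O(n^2M)$. At every point,*

$$F_G'(x)=I+\kappa\,e_je_h^T+e_ic^T\tag{5}$$

*for some indices $i$ and $j\ne h$, a vector $c$, and a number $\kappa$ with $|\kappa|\le16/9$. In particular, $F_G$ is monotone up to one row.*

**Proof.** By (3), $s$ vanishes near the boundary of $U$, so it suffices to consider $x\in U$. Near such a point, at most one of the functions $\chi_j\circ\rho$ is nonconstant, and at most one component of $\sigma$ varies in (4). The smoothness and the bounds follow from $\chi_j'=O(n)$, $\chi_j''=O(n^2)$ and $0\le\sigma_i\le M$.

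If $\rho(x)\ge\min J_0$, then $\chi_1,\dots,\chi_n$ equal one near $x$. As $\sigma'$ is a multiple of a unit vector, $s'(x)$ has at most one nonzero row.

If $\rho(x)<\min J_0$, then $\chi_0$ vanishes near $x$, and

$$s'(x)=\operatorname{diag}(\chi_i(\rho))\,\sigma'(\tau-1)\nabla\tau^T+\sum_{i=1}^n\chi_i'(\rho)\,\sigma_i(\tau-1)\,e_i\nabla\rho^T.$$

The sum has at most one nonzero term. The vector $\nabla\tau$ is parallel to the edge used in (2). The vector $\sigma'(\tau-1)$ is zero or parallel to the preceding edge. Both have norm at most $4/3$, and the two edges are orthogonal. This proves (5).

Finally, $y^T(I+\kappa e_je_h^T)y\ge(1-|\kappa|/2)\|y\|^2\ge\|y\|^2/9$. □

We next locate the solutions.

**Lemma 3.2** *Every approximate solution belongs to $U$ and lies within $5\delta$ of an end point, other than the origin, of a path of $\Gamma$. If $\Gamma$ contains only one path, its last point $x^*$ is the unique solution, and $F_G(x)=x-x^*$ near $x^*$.*

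**Proof.** Let $\|x-s(x)\|\le\delta$. If $x\notin U$, then $s(x)=0$ and $\|x\|\le\delta$, which contradicts $0\in\Gamma$. So $x\in U$. Choose an edge as in (2).

Suppose first that $\rho(x)\ge\max J_1$. Then $s(x)\in\Gamma$, so $\rho(x)\ge1$ by (3), and $s(x)=\sigma(\tau(x)+1)$. This point lies on $[\gamma(k+1),\gamma(k+2)]$, which is a single point or is orthogonal to the chosen edge. Hence $|t(x)-1|\le\delta$. It follows that

$$\tau(x)=k+1,\qquad s(x)=\gamma(k+2),\qquad\|x-\gamma(k+1)\|\le4\delta.$$

The lattice points $\gamma(k+1)$ and $\gamma(k+2)$ are thus within $5\delta$ of each other, so they coincide. Therefore $s(x)$ is the last point of a path.

Suppose now that $\rho(x)<\max J_1$. Then $s_i(x)=\chi_i(\rho(x))g_i$ with $g:=\sigma(\tau(x)-1)$. If the chosen edge were $[0,e_1]$, we would have $g=0$, hence $\|x\|\le\delta$ and $\rho(x)\ge1$, a contradiction. By (G.2), therefore, $x_1\ge1-3\delta$ and

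$$1-4\delta\le s_1(x)\le g_1\le1.$$

In particular $\chi_1(\rho(x))>0$, which forces $\chi_i(\rho(x))=1$ for $i\ge2$. Thus $\|x-g\|\le5\delta$. Since $g\in[\gamma(k-1),\gamma(k)]$, orthogonality gives $|t(x)|\le5\delta$. It follows that

$$\tau(x)=k,\qquad g=\gamma(k-1),\qquad\|x-\gamma(k)\|\le8\delta.$$

The lattice points $\gamma(k-1)$ and $\gamma(k)$ are within $13\delta<1$ of each other, so they coincide. Hence $g$ is the first point of a path, and $g\ne0$.

If there is only one path, the second case cannot occur, and the first case gives $s(x)=x^*$. So $x^*$ is the only possible solution. By (3) and (4), $s=x^*$ near $x^*$. □

An evaluation of $F_G$ reveals very little about $G$. To express this, define a set $W(x)\subseteq V$ that does not depend on $G$. If $x$ has distance at most $4\delta$ from some unit edge of the lattice $\mathbb Z^n$, let $W(x)$ consist of the owners of all lattice points at distance at most $0.94$ from $x$. Otherwise let $W(x):=\emptyset$.

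**Lemma 3.3** *For every $x\in\mathbb R^n$ the following statements hold.*

*(a) $|W(x)|\le2$, and $W(y)\subseteq W(x)$ for all $y$ sufficiently close to $x$.*

*(b) The arcs of $G$ at the vertices in $W(x)$ determine $F_G$ on the ball of radius $\delta$ about $x$.*

*(c) If $x$ is an approximate solution, then $W(x)$ contains a terminal.*

**Proof.** (a) If $x$ is within $4\delta$ of a lattice edge, all lattice points other than its two end points are at distance at least $0.96$. The inclusion holds because the conditions defining $W$ are closed and locally finite.

(b) If $x$ is farther than $4\delta$ from all lattice edges, then $s=0$ on the ball. Otherwise, by (G.3), it suffices to show that $s(y)$ is determined by the edges of $\Gamma$ at the lattice points within $0.93$ of $y$.

Every edge closer than $3\delta$ to $y$ has such a point as an end point. So these edges and $\rho(y)$ are determined. If $y\in U$, formula (4) also uses $\sigma$ on $[\tau(y)-1,\tau(y)+1]$. For $t(y)\le1/10$ or $t(y)\ge9/10$, this requires only the edges at the nearer end point of the edge in (2). In the remaining case it requires the edges at both end points, and both are within $0.93$ of $y$.

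(c) This follows from Lemma 3.2 and (G.4). □

The standard PPAD-complete problem End-of-Line [16] asks for a terminal of a graph $G$ as above on $\{0,1\}^m$. The graph is given by circuits that compute predecessors and successors.

**Theorem 3.4** *It is PPAD-hard to find an approximate solution of an MCP on $[0,1]^n$. This holds even if $F$ is monotone up to one row, $\|F'\|=O(n)$, $F'$ has Lipschitz constant $O(n^2)$, and $F$ and $F'$ can be evaluated exactly in polynomial time at rational points.*

**Proof.** Take $M=1$, $n=4m+3$ and $F=F_G$. The set $W(x)$ is found by rounding, and the relevant edges of $\Gamma$ are computed from the circuits. Formula (4) is piecewise polynomial, so it can be evaluated and differentiated exactly in polynomial time. Now apply Lemmas 3.1 and 3.3 (c). □

## 4 Local Minimizers of Merit Functions

We now choose the graph at random. For a permutation $\pi$ of $V$, let $G_\pi$ have the arcs $(v,\pi(v))$ with $\pi(v)\notin\{0,v\}$. Its only terminal is

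$$\omega(\pi):=\pi^{-1}(0).$$

Write $F_\pi:=F_{G_\pi}$. By (G.4) and Lemma 3.2, this problem has a unique solution. These $N!$ problems form the family of the introduction. We replace the subscript $F_\pi$ by $\pi$ where convenient.

The *data* of a vertex $v$ are $\pi(v)$ and, if $v\ne0$, also $\pi^{-1}(v)$. They determine the arcs at $v$. By Lemma 3.3, an evaluation at $x$ can be simulated by asking for the data of the at most two vertices in $W(x)$.

We call a run of a procedure *blind* if $\omega(\pi)\notin W(x)$ for all its evaluation points $x$. By Lemma 3.3 (c), a blind run evaluates $F_\pi$ at no approximate solution.

**Lemma 4.1** *Let $\pi$ be uniformly distributed. A procedure with $q$ evaluations whose input is independent of $\pi$ has a blind run with probability at least $1-6q/N$.*

**Proof.** We may assume $q\le N/6$. The simulation asks at most $2q$ questions. As long as it has not asked for $\omega(\pi)$, at most $4q$ values of $\pi$ are known, and none of them is $0$. Conditionally, $\omega(\pi)$ is uniform among the vertices whose value is unknown. So it is asked for with probability at most $2q/(N-4q)\le6q/N$. □

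The main tool is an operation that moves the solution while changing very little else. The *switch* of $\pi$ at $a\in V$ exchanges the values of $\pi$ at $a$ and at $\omega(\pi)$. The new terminal is $a$.

Let $\pi_0$ be a uniform permutation and let $a_1,\dots,a_k$ be uniform in $V$, all independent. Define $\pi_j$ as the switch of $\pi_{j-1}$ at $a_j$.

**Lemma 4.2**

*(a) The pairs $(\pi_0,\pi_k)$ and $(\pi_k,\pi_0)$ have the same distribution.*

*(b) Fix $\pi_0$ and a set $A\subseteq V$ with $\omega(\pi_0)\notin A$. With probability at least $1-2k|A|/N$, all vertices in $A$ have the same data for $\pi_k$ as for $\pi_0$.*

*(c) Let a possibly randomized procedure know $\pi_0$ and ask adaptively for the data of $k$ vertices under $\pi_k$. It asks for $\omega(\pi_k)$ with probability at most $2k^2/N$.*

**Proof.** (a) Each permutation has $N$ distinct switches, and a switch is undone by the switch at the old terminal. Hence all sequences $(\pi_0,\dots,\pi_k)$ of successive switches are equally likely, and the reverse of such a sequence is another one.

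(b) The data in question are determined by the values of $\pi_0$ on the set

$$A\cup\pi_0^{-1}(A\setminus\{0\}).$$

This set has at most $2|A|$ elements and does not contain $\omega(\pi_0)$. The switches change values only at $\omega(\pi_0),a_1,\dots,a_k$. The claim follows from the union bound.

(c) Consider a modified run in which the $i$-th question $v_i$ is answered from $\pi_i$. If the answers become inconsistent, let the procedure continue in any fixed way. In this run, $v_i$ is independent of $a_i,\dots,a_k$, and $\pi_i^{-1}(v_i)$ is independent of $a_{i+1},\dots,a_k$. With probability at least $1-2k^2/N$ we therefore have

$$v_i\notin\{a_i,\dots,a_k\}\quad\text{and}\quad\pi_i^{-1}(v_i)\notin\{a_{i+1},\dots,a_k\}\qquad\text{for all }i.$$

In that event $v_i\ne\omega(\pi_i)$, and the argument for (b) shows that $v_i$ has the same data for $\pi_i$ and $\pi_k$. The true run then coincides with the modified run, and it never asks for $a_k=\omega(\pi_k)$. □

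We can now prove the main result.

**Theorem 4.3** *Let $n\ge7$ and $[0,M]^n\subseteq[l,u]$. Consider any regular merit function with $q$ evaluations for the problems $F_\pi$. If $\pi$ is uniformly distributed, then $\Psi_\pi$ has a trap with probability at least*

$$1-\frac{18q}{N},\qquad N=(M+1)^{\lfloor(n-3)/4\rfloor}.$$

**Proof.** Call $z$ blind for $\pi$ if the computation of $\Psi_\pi(z)$ is blind, and put

$$\mu(\pi):=\inf\{\Psi_\pi(z)\mid z\text{ is blind for }\pi\}.$$

Lemma 4.1, applied to one fixed $z$, gives

$$\Pr[\mu(\pi)=+\infty]\le6q/N.\tag{6}$$

Fix $\pi$ with $\mu(\pi)<+\infty$. By (R.1), some minimizing sequence of blind points converges to a point $z$, and $\Psi_\pi(z)\le\mu(\pi)$. By (R.2), some member $\tilde z$ of the sequence satisfies $\|x^j_\pi(\tilde z)-x^j_\pi(z)\|<\delta$ for all $j$. Put

$$A:=\bigcup_jW(x^j_\pi(\tilde z)),\qquad B:=\bigcup_jW(x^j_\pi(z)).$$

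Both sets have at most $2q$ elements, and $\omega(\pi)\notin A$.

Let $\pi'$ be the switch of $\pi$ at a uniformly chosen vertex. Call the switch *good* if it preserves the data on $A$ and $\omega(\pi')\notin B$. By Lemma 4.2 (b), it fails to be good with probability at most $(4q+2q)/N$.

Assume that the switch is good. By Lemma 3.3 (b), $F_{\pi'}$ and $F_\pi$ agree near every point $x_\pi^j(z)$. By induction on $j$, the procedure runs identically for both problems on input $z$. Hence $x^j_{\pi'}(z)=x^j_\pi(z)$ and $\Psi_{\pi'}(z)=\Psi_\pi(z)$.

By (R.2) for $F_{\pi'}$ and Lemma 3.3 (a), we have $W(x^j_{\pi'}(z'))\subseteq B$ for all $j$ and all $z'$ near $z$. So a whole neighbourhood of $z$ is blind for $\pi'$. In particular,

$$\mu(\pi')\le\Psi_{\pi'}(z)\le\mu(\pi).\tag{7}$$

Now let $\pi$ be uniform. We have shown that $\mu(\pi')>\mu(\pi)$ has probability at most $6q/N$. By Lemma 4.2 (a), it follows that

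$$\Pr[\mu(\pi')<\mu(\pi)]\le6q/N.\tag{8}$$

By (6) and (8), with probability at least $1-18q/N$ the value $\mu(\pi)$ is finite, the switch is good, and $\mu(\pi')\ge\mu(\pi)$. Then (7) gives $\Psi_{\pi'}(z)=\mu(\pi')$. All points near $z$ are blind for $\pi'$, so none has a smaller value. Thus $z$ is a blind local minimizer of $\Psi_{\pi'}$, and hence a trap. Since $\pi'$ is uniformly distributed, the theorem follows. □

**Remark 4.4** (a) The solution is uniformly distributed over $N$ known points. Testing $q$ of them finds it with probability $q/N$, and then there is no trap. So no regular merit function beats guessing by more than a factor 18 on this family.

(b) The bound also holds for merit functions with random parameters, since it holds for each value of the parameters.

(c) On $\mathbb R^n_+$ we may let $M\to\infty$. Thus, in any fixed dimension $n\ge7$, no regular merit function with a fixed number of evaluations is free of traps for all nonlinear complementarity problems that are monotone up to one row.

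## 5 Tunneling, Filled Function and Other Descent Methods

Tunneling and filled function methods accept that traps exist and try to leave them by a nonlocal step. We now allow arbitrary steps of this kind and drop the conditions (R.1) and (R.2).

**Definition 5.1** A *descent method with $q$ evaluations* consists of a set $Z$ of states, a state $z^0$, and two procedures with $q\ge1$ evaluations each.

(D.1) A deterministic procedure computes $\Psi_F(z)\in\mathbb R\cup\{+\infty\}$. The state $z$ is *admissible* if this value is finite. For every $F$, the function $\Psi_F$ is bounded below and $z^0$ is admissible.

(D.2) A possibly randomized procedure, the *step*, maps a state $z$ to a state $z^+$.

For each $F$, fix an arbitrary number $c_F>0$. A step *succeeds* if it evaluates $F$ at an approximate solution or if $\Psi_F(z^+)\le\Psi_F(z)-c_F$. Let $p_F$ be the infimum of the success probability over all admissible states.

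A state may hold the current iterate, stored poles and the parameters of a filled function. Procedure (D.1) may inspect $F$ at stored points in order to reject states in which these points are not legitimate. One step may be an entire tunneling phase with random restarts.

The constant $c_F$ can be arbitrarily small, so we place no limit on the number of steps. For example, the requirement $\Psi(x^+)\le\gamma\Psi(x)$ with a fixed $\gamma<1$ in [13, Algorithm 3.7] gives such a decrease whenever $\Psi$ is bounded away from zero outside the approximate solutions.

**Theorem 5.2** *Let $n\ge7$ and $[0,M]^n\subseteq[l,u]$. For every descent method with $q$ evaluations for the problems $F_\pi$, and for uniformly distributed $\pi$,*

$$\mathbb E\,p_\pi\le\frac{70q^2}{N}.$$

*In particular, if the step succeeds with probability at least $1/2$ from every admissible state of every problem $F_\pi$, then $q\ge\sqrt N/12$.*

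**Proof.** Define blind states and $\mu(\pi)$ as in the proof of Theorem 4.3, using procedure (D.1). Applying Lemma 4.1 to $z^0$, we see that the event

$$E_0:=\{\mu(\pi)=+\infty\}$$

has probability at most $6q/N$.

There are finitely many permutations. We can therefore choose $\varepsilon>0$ smaller than every $c_\pi$ and every positive difference between two finite values of $\mu$. If $\mu(\pi)$ is finite, choose a blind state $z_\pi$ with $\Psi_\pi(z_\pi)<\mu(\pi)+\varepsilon$. Let $A$ be the union of the sets $W(x)$ over the evaluation points of this computation. Then $|A|\le2q$ and $\omega(\pi)\notin A$.

Obtain $\pi'$ from $\pi$ by $k:=4q$ random switches. Let $E_1$ be the event that $\mu(\pi)$ is finite and the data on $A$ change. By Lemma 4.2 (b), $\Pr[E_1]\le16q^2/N$.

Outside $E_0\cup E_1$, the state $z_\pi$ has the same value for $\pi'$ as for $\pi$. It is also blind for $\pi'$, because $\pi'(v)=\pi(v)\ne0$ for all $v\in A$. Hence $\mu(\pi')<\mu(\pi)+\varepsilon$, and so $\mu(\pi')\le\mu(\pi)$ by the choice of $\varepsilon$. The event $\mu(\pi')>\mu(\pi)$ is thus contained in $E_1$. By Lemma 4.2 (a), the event

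$$E_2:=\{\mu(\pi')<\mu(\pi)\}$$

also has probability at most $16q^2/N$.

Outside $E_0$, perform the step from $z_\pi$ for the problem $F_{\pi'}$, and then compute $\Psi_{\pi'}(z^+)$. This can be simulated from the knowledge of $\pi$ with at most $4q$ questions about $\pi'$. By Lemma 4.2 (c), the event $E_3$ that this combined run is not blind has probability at most $32q^2/N$.

Suppose that none of the four events occurs. Then $z_\pi$ is admissible for $\pi'$, the step meets no approximate solution, and $z^+$ is blind for $\pi'$. Consequently,

$$\Psi_{\pi'}(z^+)\ge\mu(\pi')\ge\mu(\pi)>\Psi_{\pi'}(z_\pi)-c_{\pi'},$$

so the step fails. Outside $E_0\cup E_1\cup E_2$ we therefore have $p_{\pi'}\le\Pr[E_3\mid\pi,\pi']$. Taking expectations gives

$$\mathbb E\,p_{\pi'}\le\frac{6q+64q^2}{N}\le\frac{70q^2}{N}.$$

Since $\pi'$ is uniformly distributed, the proof is complete. □

As a consequence, (R.2) is not needed if one asks for stationary points rather than local minimizers.

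**Corollary 5.3** *Let $Z\subseteq\mathbb R^d$ be nonempty, closed and convex, and let $\xi:Z\to\mathbb R^n$ be continuous. Suppose that each $\Psi_\pi$ is continuously differentiable on $Z$ with compact level sets, and that a deterministic procedure computes its value and gradient with $q$ evaluations. Then, for all but a fraction $70(q+1)^2/N$ of the permutations, $\Psi_\pi$ has a stationary point $z$ on $Z$ with $\|r(\xi(z))\|\ge\delta$.*

**Proof.** Fix $z^0\in Z$. Declare $z$ admissible if its value is at most $\max_\pi\Psi_\pi(z^0)$. Let the step evaluate $F$ at $\xi(z)$ and move to $z+\alpha d(z)$, where

$$d(z):=P_Z(z-\nabla\Psi_\pi(z))-z,$$

$P_Z$ is the projection onto $Z$, and $\alpha\in(0,1]$. Recall that $\nabla\Psi_\pi(z)^Td(z)\le-\|d(z)\|^2$.

Suppose that $\pi$ has no stationary point of the stated kind. Then $\|d\|$ is bounded above and away from zero on the compact set of admissible $z$ with $\|r(\xi(z))\|\ge\delta$. By uniform continuity of the gradient on compact sets, every sufficiently small $\alpha$ gives a uniform decrease there. One $\alpha$ serves all these finitely many $\pi$. For suitable constants $c_\pi$ they have $p_\pi=1$, and Theorem 5.2 bounds their fraction. □

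## 6 Conditions on the Jacobian

Results such as Proposition 2.2 assume that $F'(x)$ belongs to some class $\mathcal K$ of matrices for all $x$. We consider classes of square matrices of all orders with the following properties.

(K.1) The members of $\mathcal K$ of each order form an open set.

(K.2) If $A\in\mathcal K$, then $\Pi^TDAD\Pi\in\mathcal K$ for all permutation matrices $\Pi$ and positive diagonal matrices $D$.

(K.3) If $A\in\mathcal K$, then $A+D\in\mathcal K$ for all nonnegative diagonal $D$, and $\operatorname{diag}(A,B)\in\mathcal K$ for all positive definite $B$.

(K.4) $\mathcal K$ contains the principal submatrices of its members, and their Schur complements with respect to a positive diagonal entry.

In terms of the problem, the condition survives small perturbations, renumbering and rescaling of variables, regularization, the addition of an independent strongly monotone problem, and the fixing or elimination of a variable.

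The positive definite matrices and the P-matrices are examples. Another is the class of sums of a positive definite matrix and a matrix of rank at most one. So these properties do not force a class beyond the P-matrices to contain all matrices.

**Lemma 6.1** *Let $\mathcal K$ satisfy (K.1)–(K.4) and contain a matrix that is not a P-matrix. Then $\mathcal K$ contains every matrix of order at least two that differs from a positive definite matrix in at most one row.*

**Proof.** Choose a member of smallest order with nonpositive determinant; it exists by (K.4). Its proper principal minors are positive. Successive elimination therefore uses positive pivots and leaves a matrix $(a)\in\mathcal K$ of order one with $a\le0$. By (K.3), $(0)\in\mathcal K$, and hence $\operatorname{diag}(0,B)\in\mathcal K$ for all positive definite $B$.

Let $A$ differ from a positive definite matrix in one row. By (K.2) we may assume that it is the first. Deleting the first row and column leaves a positive definite matrix $B$. For $D_t:=\operatorname{diag}(t,1,\dots,1)$ we have

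$$D_tAD_t\to\operatorname{diag}(0,B)\quad\text{as }t\downarrow0.$$

By (K.1), $D_tAD_t\in\mathcal K$ for small $t>0$. Then (K.2) gives $A\in\mathcal K$. □

**Theorem 6.2** *Let $\mathcal K$ satisfy (K.1)–(K.4), and consider the problems with $F'(x)\in\mathcal K$ for all $x$. Exactly one of the following alternatives holds.*

*(a) Every member of $\mathcal K$ is a P-matrix. Then, on every bounded box, the Fischer-Burmeister merit function is regular, uses one evaluation, and has only solutions as stationary points.*

*(b) Some member of $\mathcal K$ is not a P-matrix. Then, on $[0,1]^n$ with $n\ge7$ and $N=2^{\lfloor(n-3)/4\rfloor}$, every regular merit function without traps needs at least $N/18$ evaluations. Every descent method with $p_F\ge1/2$ for all these problems needs at least $\sqrt N/12$ evaluations. Finding an approximate solution is PPAD-hard.*

**Proof.** Part (a) is Proposition 2.2. In case (b), Lemmas 3.1 and 6.1 show that the class contains all maps $F_G$. The claims follow from Theorems 4.3, 5.2 and 3.4. □

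## 7 Final Remarks

We have proved a precise form of the expectation stated in [13]. For the Jacobian conditions of Section 6 and bounded boxes, the Fischer-Burmeister function succeeds whenever any regular merit function of subexponential cost does. Beyond these cases, a cheap escape step cannot restore a guarantee of descent either.

Our results concern the existence of traps and guarantees from all admissible states. They do not say that a particular run will reach a trap. Nor do they exclude convergent methods with cheap steps, such as homotopy methods [4]. Indeed, the iteration $x\leftarrow x-F_\pi(x)$, started at the origin, visits the vertices of the path in order and stops at the solution. What such a method cannot have is a cheap measure of progress in the sense of Definition 5.1.

It is essential that the exceptional row varies with $x$. If it is the same everywhere and the box is bounded, the other variables can be eliminated by solving strongly monotone problems, and bisection solves the remaining scalar problem.

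Three questions remain open: whether Theorem 6.2 holds without closure under Schur complements, whether $q^2$ can be replaced by $q$ in Theorem 5.2, and what happens in dimensions two to six.
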